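\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\xt}{\widetilde{x}}
\newcommand{\Uh}{\widehat{U}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Worst-Case Sensitivity to Cumulative Perturbations\\ for Convex Subgradient Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study subgradient flows of arbitrary real-valued convex potentials on $\R^n$, driven by a perturbation whose integral has a prescribed concave modulus of continuity. We determine the largest possible distance between the perturbed and the unperturbed trajectory, as a function of the modulus, the time horizon, and the initial speed. The answer is exact up to a factor of order $n$ in each dimension $n\ge3$, and up to an absolute constant when the dimension is unrestricted. The upper bounds use no geometric information about the potential. The lower bounds already hold for piecewise linear potentials with finitely many pieces. As an application, we bound the mean square distance between a Max-Weight network and its fluid model, with absolute constants, using only second moments of the cumulative arrivals.
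\end{abstract}

\section{\bf Introduction}\label{s:intro}

We ask how far an external perturbation can push a convex subgradient flow away from its nominal trajectory. We give a worst-case answer over all convex potentials, in terms of the fluctuations of the \emph{integral} of the perturbation over intervals of different lengths.

To see what is involved, let $\Phi:\R^n\to\R$ be convex, and let $x$ and $\xt$ start at the same point and satisfy
$$\dot x\in-\partial\Phi(x),\qquad \dot{\xt}\in-\partial\Phi(\xt)+u .$$
Write $U(t)=\int_0^tu$. Non-expansiveness gives $|\xt(t)-x(t)|\le\int_0^t|u|$, a bound that ignores all cancellation in $u$. Sharifnassab, Tsitsiklis, and Golestani \cite{STG} proved that if $\Phi$ is piecewise linear with finitely many pieces, then
\begin{equation}\label{eq:stg}
|\xt(t)-x(t)|\le C_\Phi\,\sup_{s\le t}|U(s)| .
\end{equation}
The constant $C_\Phi$ depends on the geometry of the pieces, and their estimate of it is exponential in the number of pieces. Moreover, \eqref{eq:stg} is false for general convex functions \cite{SG}. If $\Phi$ is only known to be $L$-Lipschitz and $|U|\le\theta$, the standard monotonicity argument (cf.\ \cite{Tan}) gives the bound $\theta+2\sqrt{\theta LT}$ on $[0,T]$. For fluctuations of order $\sqrt T$, this is of order $T^{3/4}$.

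The right-hand side of \eqref{eq:stg} does not record how fast $U$ oscillates. In applications this is usually known, through a burstiness constraint \cite{Cruz} or a variance-time curve. We therefore suppose that
$$|U(t)-U(s)|\le\omega(|t-s|)$$
for a concave function $\omega$, and compute the worst-case deviation for every such $\omega$. For example, let $\omega(h)=\sigma h^\alpha$ and $\theta=\sigma T^\alpha$, and let the initial speed of $x$ be at most $V$. In every fixed dimension $n\ge3$, the worst-case deviation over $[0,T]$ is infinite if $\alpha<1/2$. If $1/2\le\alpha<1$, it has the exact order
\begin{equation}\label{eq:power}
\theta+\theta^{\frac{2}{3-\alpha}}\,(VT)^{\frac{1-\alpha}{3-\alpha}} .
\end{equation}
The constants can be chosen independently of $n$ if and only if $\alpha>1/2$. The second term can be omitted when $x$ moves with constant velocity. In that case a linear bound of the type \eqref{eq:stg}, with the H\"older norm in place of the supremum norm, holds for every convex potential.

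The motivating example in \cite{STG} is the Max-Weight scheduling policy \cite{TE}, to which \eqref{eq:stg} was applied in \cite{STG2}. Our dimension-free bound can be used in a space of random variables. It then gives a fluid approximation for Max-Weight whose constant does not depend on the network, under arbitrarily correlated arrivals with a given variance bound (Corollary \ref{cor:mw}).

Turning to related work, Lipschitz bounds in the supremum norm are classical for polyhedral Skorokhod problems \cite{DI,KV}, again with constants that depend on the polyhedron. For general convex sets and maximal monotone operators, the usual estimates for irregular inputs depend on a ball contained in the domain \cite{Tan,MRST}. The closest dimension-free work that we know of is by Savar\'e \cite{Sav}. He treats parabolic variational inequalities with data in the Besov space $B^{-1/2}_{2,1}$ and obtains time regularity of orders $1/2$ and $3/2$. The case $V=0$ of our dimension-free upper bound, Theorem \ref{th:two}, and Lemma \ref{lem:unp}(a) are estimates of that kind, and we do not claim the idea behind them. Our main contributions are the sharp comparison with a \emph{moving} trajectory, the different law that holds in finite dimension, and the matching lower bounds.

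We also borrow several tools. Comparing a trajectory with its time shifts underlies the multipliers of Zames and Falb \cite{ZF}, and our summation over scales is that of Young \cite{You}. The counterexamples recover a convex function from prescribed subgradients, as in \cite{Roc}. One of them is a quantitative relative of the ``rotating books'' of \cite{SG}.

Section \ref{sec:prelim} fixes the setting, and Section \ref{sec:main} states the results. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds, with two auxiliary arguments deferred to the appendices. Section \ref{sec:disc} gives the queueing application and lists what remains open.

\section{\bf Preliminaries}\label{sec:prelim}

\subsection{Notation}
The state space is a real Hilbert space $\Hs$, with inner product $\ip{\cdot}{\cdot}$ and norm $|\cdot|$. We often write $f_t$ for $f(t)$. Integrals without limits are over $\R$, and $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the norms of $L^2(\R;\Hs)$ and $L^\infty(\R;\Hs)$. We let
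$$\Delta_\tau f(t)=f(t+\tau)-f(t),\qquad [f]_h=\frac1{\sqrt h}\,\sup_{0<\tau\le h}\|\Delta_\tau f\|_2 .$$
The letters $c$ and $C$ denote positive \emph{absolute} constants, which may change from line to line.

\subsection{Perturbed Subgradient Systems}
A \emph{subgradient system} is given by a convex function $\Phi:\Hs\to\R$ that is Lipschitz on bounded sets. The last condition is automatic in $\R^n$. Following \cite{STG}, we call the system \emph{finitely piecewise constant} (FPCS) if $\Hs=\R^n$ and $\Phi$ is a maximum of finitely many affine functions.

\begin{definition}[Trajectories]
A \emph{perturbation} is a continuous function $U:[0,T]\to\Hs$ with $U(0)=0$. A corresponding \emph{perturbed trajectory} is a function
$$\xt(t)=\xt(0)-\int_0^tg(s)\,ds+U(t),$$
where $g$ is integrable and $g(t)\in\partial\Phi(\xt(t))$ almost everywhere. The trajectory is \emph{unperturbed} if $U=0$.
\end{definition}

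We use the following facts from \cite[Theorems 3.1, 3.2, and 3.6]{Bre}. For every initial state and every Lipschitz $U$ there is a unique trajectory. Under our assumption on $\Phi$, it is Lipschitz. An unperturbed trajectory $x$ has right derivative $-p_t$ at every $t\ge0$, where $p_t$ is the element of least norm in $\partial\Phi(x_t)$. The speed $|p_t|$ is non-increasing, and $\Phi(x_s)-\Phi(x_t)=\int_s^t|p|^2$. We call $|p_0|$ the \emph{initial speed}.

A vector $g$ is an \emph{$\eta$-subgradient} at $y$ if $\Phi(z)\ge\Phi(y)+\ip{g}{z-y}-\eta$ for all $z$.

\begin{lemma}[Comparison]\label{lem:comp}
Let $\xt$ be a trajectory with Lipschitz perturbation $U$. Let $y$ be Lipschitz with $\dot y=\dot U-g$, where $g_t$ is an $\eta_t$-subgradient at $y_t$. Then, for $s\le t$,
$$|y_t-\xt_t|^2\le|y_s-\xt_s|^2+2\int_s^t\eta .$$
\end{lemma}
\begin{proof}
If $g'\in\partial\Phi(\xt_t)$, adding the two subgradient inequalities gives $\ip{g_t-g'}{y_t-\xt_t}\ge-\eta_t$. Hence $\frac{d}{dt}|y-\xt|^2\le2\eta$.
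\end{proof}

With $\eta=0$, this says that two trajectories with the same perturbation never move apart.

\subsection{Classes of Perturbations}
\begin{definition}[Envelopes]
An \emph{envelope} is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$, with $\omega(0)=0$ and not identically zero. A function $U$ \emph{has envelope} $\omega$ if $|U(t)-U(s)|\le\omega(|t-s|)$ for all $s$ and $t$.
\end{definition}

Every envelope satisfies
\begin{equation}\label{eq:conc}
\omega(h)\min\{1,\tau/h\}\le\omega(\tau),\qquad h,\tau>0 .
\end{equation}
Our results are expressed through three quantities:
\begin{align*}
\Gamma_\omega(T)&=\sqrt T\,\sup_{0<h\le T}\frac{\omega(h)}{\sqrt h},\qquad\qquad
\Theta_\omega(T)=\sqrt T\int_0^T\frac{\omega(h)}{\sqrt h}\,\frac{dh}{h},\\
\Xi_\omega(T,V)&=\inf_{N\in\{1,2,\ldots\}}\Big\{N\,\omega\Big(\frac TN\Big)+\frac{VT}{N^2}\Big\}.
\end{align*}
The first two may be infinite. By \eqref{eq:conc}, $\omega(T)\le\Gamma_\omega(T)\le\Theta_\omega(T)/2$. A change of the time unit replaces $(\Phi,\omega,T,V)$ by $(a\Phi,\omega(a\,\cdot),T/a,aV)$ and leaves all three quantities unchanged.

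\section{\bf Main Results}\label{sec:main}

Let $S_n(\omega,T,V)$ be the supremum of $\max_{t\le T}|\xt(t)-x(t)|$ over all subgradient systems on $\R^n$, all unperturbed trajectories $x$ with initial speed at most $V$, and all trajectories $\xt$ with $\xt(0)=x(0)$ whose perturbation has envelope $\omega$. Let $S_\infty=\sup_nS_n$.

\begin{theorem}[Worst-Case Sensitivity]\label{th:main}
There are absolute constants $c,C>0$ such that the following hold for every envelope $\omega$, every $T>0$, and every $V\ge0$.
\begin{enumerate}
\item[(a)] For every $n\ge3$,
$$c\,\big(\Gamma_\omega(T)+\Xi_\omega(T,V)\big)\le S_n(\omega,T,V)\le C\,\big(n\,\Gamma_\omega(T)+\Xi_\omega(T,V)\big).$$
The upper bound also holds for $n=1,2$.
\item[(b)] When the dimension is unrestricted,
$$c\,\big(\Theta_\omega(T)+\Xi_\omega(T,V)\big)\le S_\infty(\omega,T,V)\le C\,\big(\Theta_\omega(T)+\Xi_\omega(T,V)\big).$$
The upper bound holds for subgradient systems on any Hilbert space.
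\end{enumerate}
Both lower bounds remain valid if the supremum is restricted to FPCS systems and Lipschitz perturbations.
\end{theorem}

For $\omega(h)=\sigma h^\alpha$ and $\theta=\sigma T^\alpha$, we have $\Gamma_\omega(T)=\theta$ when $\alpha\ge1/2$, and $\Theta_\omega(T)=\theta/(\alpha-1/2)$ when $\alpha>1/2$. Each is infinite otherwise. Optimizing over $N$ shows that $\Xi_\omega$ has the order \eqref{eq:power}.

The term $\Xi_\omega$ is needed only when the velocity of $x$ changes.

\begin{theorem}[Piecewise Constant Drift]\label{th:seg}
Suppose that $[0,T]$ is divided into intervals of lengths $T_1,\ldots,T_k$, on each of which the unperturbed trajectory $x$ has constant velocity. Let $n=\dim\Hs\le\infty$. If $\xt(0)=x(0)$ and the perturbation has envelope $\omega$, then
$$\max_{t\le T}|\xt(t)-x(t)|\le C\sum_{j=1}^k\min\big\{n\,\Gamma_\omega(T_j),\ \Theta_\omega(T_j)\big\}.$$
\end{theorem}

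Every unperturbed FPCS trajectory has this form \cite[Lemma 2]{STG}. For $\omega(h)=\sigma\sqrt h$ the bound is at most $Cn\sigma\sqrt{kT}$, whatever the shapes of the regions.

The last theorem compares two perturbed trajectories, a question raised for FPCS systems in \cite{STG}.

\begin{theorem}[Two Perturbed Trajectories]\label{th:two}
Let $\xt_1$ and $\xt_2$ be trajectories of a subgradient system on $\Hs$ that start at a common state with initial speed at most $V$. Suppose that both perturbations have envelope $\omega$, and that $|U_1-U_2|\le\theta$ on $[0,T]$, where $\theta>0$. Then
$$\max_{t\le T}|\xt_1(t)-\xt_2(t)|\le C\,\Theta_{\omega_\theta}(T),\qquad\text{where }\ \omega_\theta(h)=\min\{\omega(h)+Vh,\ \theta\}.$$
\end{theorem}

If $\Theta_\omega(T)<\infty$, this bound tends to zero with $\theta$, uniformly over systems and dimensions. For $V=0$ it is optimal up to the constant: take $U_2=0$ and apply Theorem \ref{th:main}(b) to the envelope $\omega_\theta$.

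Before the proofs, we explain where the terms come from. An oscillation of period $h$ inside a narrow cone acts as a ratchet, and adds about $\omega(h)^2$ to the squared deviation in each period. This gives $\Gamma_\omega$. In high dimension, ratchets at all scales can reinforce one another, which gives $\Theta_\omega$. A moving trajectory allows a second mechanism. The potential can twist around it and turn the deviation $N$ times, in resonance with the perturbation. This yields a deviation $N\omega(T/N)$, but convexity permits such twisting only within distance about $VT/N^2$ of the trajectory. The upper bounds show that no combination of effects does better.

\section{\bf Proof of the Upper Bounds}\label{sec:upper}

The squared deviation is at most twice the work $\int\ip{\xt-x}{dU}$ done by the perturbation. In Subsection \ref{sub:work} we bound this work by the time increments of the deviation. In Subsection \ref{sub:incr} we use convexity to bound those increments by the work. Subsection \ref{sub:fin} improves the first step in finite dimension, and Subsection \ref{sub:complete} combines the estimates.

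It suffices to treat Lipschitz perturbations. Indeed, let $U=0$ on $(-\infty,0]$ and let $U^\delta(t)=\delta^{-1}\int_0^\delta U(t-\tau)\,d\tau$. This is a Lipschitz perturbation with envelope $\omega$, and $|U^\delta-U|\le\omega(\delta)$. A subgradient at $\xt_t$ is a $2L\omega(\delta)$-subgradient at $\xt_t+U^\delta_t-U_t$, where $L$ is a Lipschitz constant for $\Phi$ near the trajectory. By Lemma \ref{lem:comp}, the trajectories driven by $U^\delta$ converge uniformly to $\xt$. The bound on $U_1-U_2$ in Theorem \ref{th:two} is also preserved.

We write $u=\dot U$ and work on the time interval $[0,1]$. Unless stated otherwise, trajectories and perturbations are extended to $\R$ as continuous functions that are constant on $(-\infty,0]$ and on $[1,\infty)$. Their derivatives then vanish outside $[0,1]$.

\subsection{Regularity of Unperturbed Trajectories}
Let $x$ be an unperturbed trajectory with initial speed at most $V$. For $t\in[0,1]$, define
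$$B_t(z)=\Phi(z)-\Phi(x_t)-\ip{p_t}{z-x_t}\ \ge\ 0 .$$

\begin{lemma}\label{lem:unp}
For $0<\tau\le1$:
\begin{enumerate}
\item[(a)] $\|\Delta_\tau\dot x\|_2\le2V\sqrt\tau$;
\item[(b)] $\int_0^1B_t(x_{t\pm\tau})\,dt\le3V^2\tau^2$, for either sign.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider first the trajectory on all of $[0,\infty)$. Convexity gives $\int_s^{s+\tau}|p|^2=\Phi(x_s)-\Phi(x_{s+\tau})\le\ip{p_s}{\int_s^{s+\tau}p}$. Expanding the square, we get
$$\int_0^\tau|p_{s+a}-p_s|^2\,da\le\int_0^\tau\big(|p_s|^2-|p_{s+a}|^2\big)\,da .$$
Let $q(a)$ be the norm of $\Delta_ap$ in $L^2(0,\infty)$. Since $|p|$ is non-increasing, integration over $s\ge0$ gives $\int_0^\tau q^2\le V^2\tau^2/2$. From $q(\tau)\le q(a)+q(\tau-a)$ we obtain $q(\tau)^2\le\frac4\tau\int_0^\tau q^2\le2V^2\tau$. Setting $\dot x=0$ outside $[0,1]$ adds at most $V^2\tau$ on each of $[-\tau,0]$ and $[1-\tau,1]$.

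(b) For $s,t\in[0,1]$ we have $B_t(x_s)+B_s(x_t)=\ip{p_t-p_s}{x_t-x_s}$. When $s=t+\tau$, this equals $-\frac{d}{dt}\frac12|x_{t+\tau}-x_t|^2$, whose integral over $[0,1-\tau]$ is at most $V^2\tau^2/2$. For each sign there remains an interval of length $\tau$, on which the integrand is at most $2V^2\tau$.
\end{proof}

\subsection{The Work Done by a Perturbation}\label{sub:work}
Let $U$ be Lipschitz with envelope $\omega$, and let $0<h\le1$. An \emph{$h$-smoothing} of $U$ is a Lipschitz function $\Uh$ that equals $U$ outside $[-1,2]$ and satisfies
$$|\Uh-U|\le7\omega(h),\qquad|d\Uh/dt|\le7\omega(h)/h .$$
The convolution of $U$ with a probability density supported in $[-h,h]$, of total variation at most $4/h$, is an $h$-smoothing. We will use the uniform density on $[0,h]$, which gives $U^h$, the density $k_h(\tau)=2(h-\tau)/h^2$ on $[0,h]$, and their reflections.

\begin{lemma}\label{lem:one}
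Let $f$ be bounded and measurable. Let $Z$ be Lipschitz and vanish outside $[-1,2]$, with $|Z|\le z$ and $|\dot Z|\le z/h$. Then $\big|\int\ip f{dZ}\big|\le4z[f]_h/\sqrt h$.
\end{lemma}
\begin{proof}
Let $F(t)=h^{-1}\int_0^hf(t+\tau)\,d\tau$. Then $\|f-F\|_2\le\sqrt h\,[f]_h$ and $\|\dot F\|_2\le[f]_h/\sqrt h$. Apply the Cauchy--Schwarz inequality to $\int\ip f{\dot Z}=\int\ip{f-F}{\dot Z}-\int\ip{\dot F}{Z}$.
\end{proof}

\begin{lemma}\label{lem:work}
Let $f$ be Lipschitz, with $\dot f$ of bounded support. Let $0<h\le\ell\le1$, and let $\Uh$ be an $h$-smoothing of $U$. Then:
\begin{enumerate}
\item[(a)] $\big|\int\ip f{d\Uh}\big|\le C\omega(\ell)\big([f]_h/\sqrt h+\|f\|_\infty/\ell\big)$;
\item[(b)] $\big|\int\ip f{dU-d\Uh}\big|\le C\,\big(\sup_{a\le h}[f]_a\big)\int_0^h\omega(s)s^{-3/2}\,ds$;
\item[(c)] $[f]_h^2\le9\int_0^hk_h(\tau)J_f(\tau)\,d\tau$, where $J_f(\tau)=\int\ip{\dot f_t}{f_t-f_{t-\tau}}\,dt$.
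\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply Lemma \ref{lem:one} to $Z=\Uh-U^\ell$, with $z=14\omega(\ell)$. The remaining integral is at most $C\|f\|_\infty\omega(\ell)/\ell$.

(b) Let $h_j=2^{-j}h$. Apply Lemma \ref{lem:one} to $U^h-\Uh$ at scale $h$, and to $U^{h_{j+1}}-U^{h_j}$ at scale $h_j$. By \eqref{eq:conc}, $\sum_j\omega(h_j)/\sqrt{h_j}\le C\int_0^h\omega(s)s^{-3/2}ds$. The remainder $\int\ip f{dU-dU^{h_j}}=-\int\ip{\dot f}{U-U^{h_j}}$ tends to zero.

(c) We have $\|\Delta_af\|_2^2=2\int_0^aJ_f$, and hence $\int_0^h\|\Delta_af\|_2^2\,da=h^2\int_0^hk_hJ_f$. For $\tau\le h$, average the inequality $\|\Delta_\tau f\|_2\le\|\Delta_af\|_2+\|\Delta_{|\tau-a|}f\|_2$ over $a\in[0,h]$. This gives $\|\Delta_\tau f\|_2\le\frac3h\int_0^h\|\Delta_af\|_2\,da$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Bounding the Increments of the Deviation}\label{sub:incr}
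Write $y=\xt$, so that $\dot y=u-g$ with $g_t\in\partial\Phi(y_t)$. Let $e=y-x$, and let $\varepsilon$ be the maximum of $|e|$ on $[0,T]$. We may assume that it is attained at a time $t^*>0$. We freeze $U$ after $t^*$, run both trajectories until $2t^*$, and take $2t^*$ as the time unit. By Lemma \ref{lem:comp}, we are now in the following situation:
\begin{equation}\label{eq:norm}
u=0\ \text{ outside }[0,1/2],\qquad e_0=0,\qquad |e_{1/2}|=\|e\|_\infty=\varepsilon .
\end{equation}
Until we undo this normalization, $\omega$ and $V$ refer to the new time unit, and $\Gamma=\Gamma_\omega(1)$, $\Theta=\Theta_\omega(1)$. We say that we are in the \emph{straight case} if $x|_{[0,1]}$ is part of an unperturbed trajectory with constant velocity on $[-1,2]$.

Fix an integer $N\ge2$, and let
$$h=\frac1{N^2},\qquad r=N\omega\Big(\frac1N\Big),\qquad E=\varepsilon+[e]_h,\qquad
v=\begin{cases}0,&\text{in the straight case,}\\ Vh,&\text{otherwise.}\end{cases}$$
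Note that $\omega(h)/\sqrt h\le r$. Lemma \ref{lem:work}(a), with $\ell=\sqrt h$, gives for every $h$-smoothing
\begin{equation}\label{eq:slow}
\Big|\int\ip f{d\Uh}\Big|\le Cr\big(\|f\|_\infty+[f]_h\big).
\end{equation}
On $[0,1]$, let $\gamma=g-p=u-\dot e$ and $d_t=\ip{\gamma_t}{e_t}\ge0$. Let $W=\int\ip eu$ be the work. Integrating $\frac d{dt}\frac12|e|^2+d_t=\ip{e_t}{u_t}$ up to times $1/2$ and $1$, we get
\begin{equation}\label{eq:energy}
\varepsilon^2\le2W,\qquad\int_0^1d_t\,dt\le W .
\end{equation}
Finally, define
$$K(\tau)=\int_0^{1-\tau}\ip{g_{t+\tau}-g_t}{y_{t+\tau}-y_t}\,dt ,$$
whose integrand is non-negative.

The next proposition is the central estimate. Its point is that the motion of $x$ enters only through $v=V/N^2$.

\begin{proposition}\label{prop:incr}
For $0<\tau\le h$,
\begin{align}
J_e(\tau)&\le\int\ip{u_t}{e_t-e_{t-\tau}}\,dt+2W+Cv(v+r+E),\label{eq:J}\\
K(\tau)&\le\int\ip{u_t}{2e_t-e_{t-\tau}-e_{t+\tau}}\,dt+W+Cv(v+r+E).\label{eq:K}
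\end{align}
\end{proposition}

\begin{proof}
The subgradient inequality at $y_t$ can be written as
$$\ip{\gamma_t}{z-y_t}\le B_t(z)-B_t(y_t),\qquad z\in\Hs .$$
Taking $z=x_t$, $z=x_s$, and $z=y_s$, we obtain, for almost every $t\in[0,1]$ and every $s$,
\begin{align}
B_t(y_t)\le d_t,\qquad\ip{\gamma_t}{x_s-x_t}&\le d_t+B_t(x_s),\label{eq:fwd}\\
-\ip{\gamma_t}{e_t-e_s}&\le B_t(y_s)-B_t(y_t)+\ip{\gamma_t}{x_t-x_s}.\label{eq:bwd}
\end{align}
Since $\dot e=u-\gamma$, proving \eqref{eq:J} amounts to bounding the integral of the left-hand side of \eqref{eq:bwd}, with $s=t-\tau$.

{\bf Case 1} (the straight case){\bf.} Let $\xi$ be the velocity. In this case only, we extend $x$ along its line, and set $y=x$, $g=-\xi$, $\gamma=0$, and $d=0$ at negative times. The function $e$ is unchanged. Now $B_t$ does not depend on $t$, and it vanishes at $x_s$ for $s\in[-1,2]$. By \eqref{eq:fwd}, $\ip{\gamma_t}{\tau\xi}\le d_t$. The right-hand side of \eqref{eq:bwd} is therefore at most $d_{t-\tau}+d_t$, and \eqref{eq:J} follows from \eqref{eq:energy}. Next, by monotonicity,
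$$K(\tau)\le\int_{-\tau}^{1-\tau}\ip{\Delta_\tau\gamma}{\Delta_\tau e+\tau\xi}
\le\int\ip{\Delta_\tau u}{\Delta_\tau e}+\int_{1-\tau}^1\ip{\gamma_t}{\tau\xi}\,dt .$$
Here we dropped the term $-\frac12|e_1-e_{1-\tau}|^2$, and used that $\Delta_\tau u$ vanishes outside $[-\tau,1/2]$. The last integral is at most $W$, which gives \eqref{eq:K}.

{\bf Case 2} (the general case){\bf.} Let $f^+_t=x_{t+\tau}-x_t$ and $f^-_t=x_t-x_{t-\tau}=f^+_{t-\tau}$. We have $\|f^\pm\|_\infty\le v$. By Lemma \ref{lem:unp}(a), $\|\dot f^\pm\|_2\le2V\sqrt h$, and hence $[f^\pm]_h\le2v$. It follows from \eqref{eq:slow} that
\begin{equation}\label{eq:uf}
\Big|\int\ip{f^\pm}u\Big|\le\Big|\int\ip{f^\pm}{dU^h}\Big|+\Big|\int\ip{\dot f^\pm}{U-U^h}\Big|\le Crv+CV\sqrt h\,\omega(h)\le Crv .
\end{equation}

Let $\varphi_t=\Phi(y_t)-\Phi(x_t)$. It vanishes for $t\le0$, and $\varphi_t\ge\ip{p_t}{e_t}\ge-V\varepsilon$ on $[0,1]$. With $s=t-\tau$, the right-hand side of \eqref{eq:bwd} equals
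$$(\varphi_{t-\tau}-\varphi_t)+B_t(x_{t-\tau})+\ip{p_t}{e_t-e_{t-\tau}}+\ip{\gamma_t}{f^-_t}.$$
We integrate these four terms over $[0,1]$. The first gives $-\int_{1-\tau}^1\varphi\le v\varepsilon$. The second gives at most $3v^2$, by Lemma \ref{lem:unp}(b). By Fubini's theorem, the third gives $-\int\ip{\dot e}{f^+}$. Using $\gamma=u-\dot e$, we write the sum of the third and fourth as
\begin{equation}\label{eq:three}
2\int_0^1\ip\gamma{f^+}+\int\ip u{f^--2f^+}+\int\ip{\dot e}{f^+-f^-}.
\end{equation}
The first term in \eqref{eq:three} is at most $2W+6v^2$, by \eqref{eq:fwd}, \eqref{eq:energy}, and Lemma \ref{lem:unp}(b). The second is at most $Crv$, by \eqref{eq:uf}. After a shift and an integration by parts, the third equals $\int\ip{\Delta_\tau e}{\dot f^+}\le2v[e]_h$. This proves \eqref{eq:J}.

For \eqref{eq:K}, set $g_t=p_0\in\partial\Phi(y_t)$ for $t<0$. On $[-\tau,1-\tau]$ we have $\Delta_\tau g=\Delta_\tau u-\Delta_\tau\dot y-p_0\mathbf 1_{\{t<0\}}$. Hence
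$$K(\tau)\le\int_{-\tau}^{1-\tau}\ip{\Delta_\tau g}{\Delta_\tau y}\le\int\ip{\Delta_\tau u}{\Delta_\tau y}+v(v+\varepsilon).$$
The last integral is $\int\ip{u_t}{2e_t-e_{t-\tau}-e_{t+\tau}}\,dt+\int\ip u{f^--f^+}$, and \eqref{eq:uf} completes the proof.
\end{proof}

\subsection{Bounding the Work in Finite Dimension}\label{sub:fin}
Lemma \ref{lem:work}(b) charges for every scale below $h$. We now show that in $\R^n$, on each time window, one scale per coordinate suffices, provided that the coordinates are adapted to the trajectory.

For an interval $I\subseteq[0,1]$, let $y^\circ$ and $g^\circ$ be obtained from $y$ and $g$ by subtracting their means over $I$. Let
$$D_I=\iint_{s<t,\ s,t\in I}\ip{g_t-g_s}{y_t-y_s}\,ds\,dt .$$

\begin{lemma}[Adapted Coordinates]\label{lem:basis}
If $\Hs=\R^n$, there is an orthonormal basis $b_1,\ldots,b_n$ such that the numbers $Y_i=\int_I|\ip{b_i}{y^\circ}|$ and $G_i=\int_I|\ip{b_i}{g^\circ}|$ satisfy $\sum_iY_iG_i\le4nD_I$.
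\end{lemma}
\begin{proof}
The kernel $\Phi(y_s)-\Phi(y_t)-\ip{g_t}{y_s-y_t}$ on $I\times I$ is non-negative and has integral $D_I$. Subtract from it its mean in $s$ and its mean in $t$, and add its overall mean. The result is $-\ip{g^\circ_t}{y^\circ_s}$. Therefore
$$\int_Iq(g_t^\circ)\,dt\le4D_I,\qquad\text{where }\ q(z)=\int_I|\ip z{y_s^\circ}|\,ds .$$
The function $q$ is a seminorm. John's theorem \cite{John}, applied on the orthogonal complement of its null space, gives a symmetric positive semidefinite matrix $M$ with $|Mz|\le q(z)\le\sqrt n\,|Mz|$. Let $b_i$ be orthonormal eigenvectors of $M$, with eigenvalues $w_i$. Then $Y_i=q(b_i)\le\sqrt n\,w_i$, so that
$$\sum_iY_i\,|\ip{b_i}z|\le n\,|Mz|\le n\,q(z).$$
Take $z=g_t^\circ$ and integrate over $I$.
\end{proof}

\begin{proposition}\label{prop:fin}
Let $\Hs=\R^n$ and $\Gamma<\infty$, and let $\overline K=h^{-1}\int_0^hK(\tau)\,d\tau$. Then
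$$W\le Cr(E+v)+Cn\Gamma\Big(\sqrt{\overline K}+\Gamma\Big).$$
\end{proposition}

\begin{proof}
When $1/a$ is an integer, divide $[0,1]$ into cells of length $a$. On each cell, let $P_aU$ be the quadratic polynomial with the same endpoint values and the same mean as $U$. Outside $[0,1]$, let $P_aU=U$. In the cell coordinate $s\in[0,1]$, the function $P_aU$ is the linear interpolant plus $6s(1-s)$ times a vector of norm at most $\omega(a)$. Hence
\begin{equation}\label{eq:P}
|U-P_aU|\le3\omega(a)\le3\Gamma\sqrt a,\qquad\Big|\frac d{dt}P_aU\Big|\le\frac{7\omega(a)}a\le\frac{7\Gamma}{\sqrt a}.
\end{equation}
In particular, $P_hU$ is an $h$-smoothing. Let $Z=U-P_hU$. By \eqref{eq:slow},
\begin{equation}\label{eq:Wsplit}
W\le CrE+\int_0^1\ip{\dot x}Z+\int_0^1\ip y{dZ}.
\end{equation}
Since $Z$ has mean zero on each cell, its primitive vanishes outside $[0,1]$ and is bounded by $3h\omega(h)$. By Lemmas \ref{lem:one} and \ref{lem:unp}(a), the first integral in \eqref{eq:Wsplit} is at most $CV\sqrt h\,\omega(h)$. In the straight case it is zero. In both cases it is at most $Crv$.

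To bound the second integral, fix a cell $I$ of length $h$. Use the basis of Lemma \ref{lem:basis}, and denote coordinates by a superscript $i$. For $a=h/k$, with $k$ a positive integer, split
$$Z^i=Z'+Z'',\qquad Z'=P_aU^i-P_hU^i,\qquad Z''=U^i-P_aU^i .$$
Both parts vanish at the endpoints of $I$ and have mean zero on $I$. By \eqref{eq:P},
$$\Big|\int_Iy^i\,dZ'\Big|=\Big|\int_I(y^\circ)^i\,dZ'\Big|\le\frac{14\,\Gamma\,Y_i}{\sqrt a},$$
and this term is absent when $a=h$. For the other part, we integrate by parts and use $\dot y=u-g$ and $\int_IZ''\,dZ''=0$:
$$\int_Iy^i\,dZ''=\int_I(g^\circ)^iZ''\,dt-\int_IZ''\,d(P_aU^i)\le3\Gamma\sqrt a\,G_i+21h\Gamma^2 .$$
If $Y_i\ge hG_i$, take $a=h$. If $0<Y_i<hG_i$, take $a$ between $Y_i/(2G_i)$ and $Y_i/G_i$. If $Y_i=0$, let $a\to0$. In all cases,
$$\int_Iy^i\,dZ^i\le C\Gamma\sqrt{Y_iG_i}+21h\Gamma^2 .$$
Summing over $i$ and using Lemma \ref{lem:basis}, we get $\int_I\ip y{dZ}\le Cn\Gamma\sqrt{D_I}+21nh\Gamma^2$. There are $1/h$ cells, and $\sum_ID_I\le\int_0^hK$. Hence $\sum_I\sqrt{D_I}\le\sqrt{\overline K}$, and the proposition follows.
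\end{proof}

\subsection{Completing the Proofs}\label{sub:complete}

\begin{proof}[Proof of the upper bounds in Theorem \ref{th:main}]
For $a\le h$, average \eqref{eq:J} against $k_a$ and apply Lemma \ref{lem:work}(c). We obtain
\begin{equation}\label{eq:avg}
[e]_a^2\le9\int\ip e{dU-d\Uh_a}+18W+Cv(v+r+E),
\end{equation}
where $\Uh_a(t)=\int_0^ak_a(\tau)U(t+\tau)\,d\tau$ is an $a$-smoothing.

Consider first an arbitrary $\Hs$, with $\Theta<\infty$. Let $E^*=\varepsilon+\sup_{a\le h}[e]_a$, which is finite because $e$ is Lipschitz. By Lemma \ref{lem:work}(b), the integral in \eqref{eq:avg} is at most $C\Theta E^*$. The same lemma and \eqref{eq:slow} give $W\le C(\Theta+r)E^*$. Together with \eqref{eq:energy}, this yields
$$(E^*)^2\le C(\Theta+r+v)E^*+Cv(v+r),$$
so that $E^*\le C(\Theta+r+v)$.

Now let $\Hs=\R^n$, with $\Gamma<\infty$. We use \eqref{eq:avg} only for $a=h$, and we average \eqref{eq:K} uniformly over $[0,h]$. By \eqref{eq:slow} and \eqref{eq:energy},
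$$E^2+\overline K\le C\big(W+rE+v(v+r+E)\big).$$
Let $X=E+\sqrt W$ and $Y=n\Gamma+r+v$. Then $\overline K\le C(X+Y)^2$, so Proposition \ref{prop:fin} gives $W\le CY(X+Y)$. Hence $X^2\le CY(X+Y)$, and $X\le CY$. Altogether,
\begin{equation}\label{eq:final}
\varepsilon\le C\big(\min\{n\Gamma,\Theta\}+N\omega(1/N)+v\big),\qquad N\ge2 .
\end{equation}

We return to the original time unit. The functions $\Gamma_\omega$ and $\Theta_\omega$ are non-decreasing, and at most double when $T$ doubles. Since $t^*\le T$, using \eqref{eq:final} with $2N$ in place of $N$ gives both upper bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:seg}]
Let $\Lambda=\min\{n\Gamma_\omega,\Theta_\omega\}$, and note that $\Lambda(t)/\sqrt t$ is non-decreasing. Consider the $j$th interval. For $l\ge1$, the points at distance between $2^{-l-1}T_j$ and $2^{-l}T_j$ from its nearer endpoint form two intervals. Cut each of them into four equal pieces, of length $L=2^{-l-3}T_j$.

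At the beginning of each piece, start an auxiliary perturbed trajectory on $x$, driven by the increments of $U$. The piece is at distance at least $4L$ from both endpoints, so the normalization \eqref{eq:norm} leads to the straight case. By \eqref{eq:final} with $N=2$, the auxiliary trajectory stays within $C\Lambda(L)$ of $x$ during the piece. By Lemma \ref{lem:comp}, its distance from $\xt$ does not increase. Thus $|\xt-x|$ grows by at most $C\Lambda(L)\le C2^{-l/2}\Lambda(T_j)$ during the piece. We sum over the pieces and over $j$, using continuity at the endpoints.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:two}]
Replace $\Phi$ by $\Phi-\ip{p_0}\cdot$ and $U_i(t)$ by $U_i(t)-tp_0$. The trajectories do not change, the initial state now minimizes $\Phi$, and the perturbations have envelope $\omega(h)+Vh$. We may therefore assume that $V=0$ and that the initial state is a minimizer. After shortening and rescaling the time interval, we may also assume that $T=1$ and that $e=\xt_1-\xt_2$ attains its largest norm $\varepsilon$ at time $1$.

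Let $h\le1$ be the largest number with $\omega(h)\le\theta$, and let $A=\int_0^h\omega(s)s^{-3/2}ds$. Then $A\le\Theta_{\omega_\theta}(1)$ and $\omega_\theta(1)=\omega(h)\le A\sqrt h$. For $y=\xt_i$ and $\tau\le1$,
$$\int_0^1\ip{g_t}{y_t-y_{t-\tau}}\,dt\ge\int_0^1\big(\Phi(y_t)-\Phi(y_{t-\tau})\big)\,dt=\int_{1-\tau}^1\big(\Phi(y_t)-\Phi(y_0)\big)\,dt\ge0 .$$
Hence $J_y(\tau)\le\int\ip{y_t-y_{t-\tau}}{dU_i(t)}$. Parts (b) and (c) of Lemma \ref{lem:work} now give $\sup_{a\le h}[y]_a\le CA$, and the same bound follows for $e$.

The difference $U_1-U_2$ has envelope $2\omega_\theta$. We apply parts (a) and (b) of Lemma \ref{lem:work} to it, with $\ell=1$. By monotonicity,
$$\tfrac12\varepsilon^2\le\int\ip e{dU_1-dU_2}\le CA(A+\varepsilon),$$
so that $\varepsilon\le CA$.
\end{proof}

\section{\bf Proof of the Lower Bounds}\label{sec:lower}

We take $T=1$ and give one construction for each of $\Gamma_\omega$, $\Theta_\omega$, and $\Xi_\omega$. Each specifies a $C^1$ curve $y$ and continuous subgradients $g_t\in\partial\Phi(y_t)$. The curve is then a trajectory for the perturbation with $u=\dot y+g$. Complex spaces are regarded as real Hilbert spaces. The following lemma, proved in Appendix \ref{app:fpcs}, turns each example into an FPCS system.

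\begin{lemma}[Reduction to Finitely Many Pieces]\label{lem:fpcs}
Let $x$ be an unperturbed trajectory of a subgradient system on $\Hs$. Let $y$ be a trajectory with $y_0=x_0$ whose perturbation is Lipschitz and has envelope $\omega$. For every $\delta>0$ there is such a pair in an FPCS system of dimension at most $\dim\Hs$, with no larger initial speed, whose distance at time $1$ is at least $|y_1-x_1|-\delta$.
\end{lemma}

\subsection{A Ratchet at One Scale}\label{sub:cone}
Fix $\nu\ge1$ and let $\rho=\omega(1/\nu)/6$. On $\R\times\Cx$, let
$$\Phi(z,w)=\rho\nu\max\big\{0,\ |w|-\rho-z/\sqrt\nu\big\},\qquad y_t=\big(\rho\sqrt\nu\,t,\ \rho(1+t)\ee^{i\nu t}\big).$$
The curve lies on the boundary of the cone $\{\Phi=0\}$, and $g_t=(-\rho\sqrt\nu,\ \rho\nu\ee^{i\nu t})$ is a subgradient at $y_t$. The first component of $u=\dot y+g$ vanishes. We have $|u|\le4\rho\nu$ and $|U_t-U_s|\le6\rho$, so $U$ has envelope $\omega$ by \eqref{eq:conc}. The point $y_0$ is a minimizer, so the unperturbed trajectory stays there. The deviation at time $1$ is at least $\sqrt\nu\,\omega(1/\nu)/6$. Taking the supremum over $\nu$, we get
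\begin{equation}\label{eq:lb1}
S_3(\omega,1,0)\ge\Gamma_\omega(1)/6 .
\end{equation}

\subsection{Ratchets at All Scales}
We first select well separated scales, by a standard device from interpolation theory \cite{BK}. Let $h_0=1$. Let $h_{j+1}$ be the largest $h\in(0,h_j)$ such that
$$\omega(h)\le\frac{\omega(h_j)}2\qquad\text{and}\qquad\frac{\omega(h)}h\ge\frac{2\omega(h_j)}{h_j},$$
and stop if there is none. Put $a_j=\omega(h_j)/\sqrt{h_j}$.

At $h_{j+1}$, one of the two conditions holds with equality. If it is the first, then $\int_{h_{j+1}}^{h_j}\omega(s)s^{-3/2}ds\le4a_{j+1}$. If it is the second, this integral is at most $4a_j$. If the sequence stops at $h_j$, the integral over $(0,h_j)$ is likewise at most $4a_j$. If it does not stop, then $h_j\to0$. This gives the first inequality below, and summing two geometric series gives the second:
\begin{equation}\label{eq:disc}
\Theta_\omega(1)\le8\sum_ja_j,\qquad\sum_j\omega(h_j)\min\{1,\tau/h_j\}\le4\omega(\tau).
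\end{equation}

Keep any finite number of these scales, and let $A(\nu)=\sum_ja_j\ee^{-\nu h_j}$. In $\Hs=L^2((0,\infty);\Cx)$, define
$$y_t(\nu)=A(\nu)\,\frac{\ee^{i\nu t}-1}\nu,\qquad u_t(\nu)=-2(\pi+i)\,\nu A'(\nu)\,\ee^{i\nu t},\qquad g=u-\dot y .$$
With $\tau=t-s$,
$$\ip{g_t}{y_t-y_s}=\int_0^\infty\Big(-(A^2)'(\nu)\big[\pi(1-\cos\nu\tau)+\sin\nu\tau\big]-A(\nu)^2\,\frac{\sin\nu\tau}\nu\Big)\,d\nu .$$
We expand $A^2$ and evaluate the Laplace transforms. With $\psi_{jk}=\arctan\big(\tau/(h_j+h_k)\big)$, the result is
$$\sum_{j,k}a_ja_k\big(\pi\sin^2\psi_{jk}+\sin\psi_{jk}\cos\psi_{jk}-\psi_{jk}\big).$$
Every term is non-negative, because $\psi-\sin\psi\cos\psi=2\int_0^\psi\sin^2\le\pi\sin^2\psi$ for $|\psi|<\pi/2$. Consequently, the Lipschitz convex function
$$\Phi(z)=\max\Big\{0,\ \sup_{t\in[0,1]}\ip{g_t}{z-y_t}\Big\}$$
vanishes on the curve. Thus $g_t\in\partial\Phi(y_t)$, and $y_0=0$ is a minimizer.

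By the triangle inequality in $\Hs$ and \eqref{eq:disc}, for $\tau>0$,
$$|U_{s+\tau}-U_s|\le2\sqrt{1+\pi^2}\,\sum_ja_jh_j\Big(\int_0^\infty\ee^{-2\nu h_j}\min\{4,\nu^2\tau^2\}\,d\nu\Big)^{1/2}\le40\,\omega(\tau).$$
On the other hand, restricting to $\nu\le1$ shows that $|y_1|\ge\frac13\sum_ja_j$. We replace $A$ by $A/40$, apply Lemma \ref{lem:fpcs}, and let the retained scales exhaust the sequence. This gives
\begin{equation}\label{eq:lb2}
S_\infty(\omega,1,0)\ge c\,\Theta_\omega(1).
\end{equation}

\subsection{Resonance along a Moving Trajectory}
Let $V>0$ and $\nu\ge1$. Put $v=V/2$ and $\rho=\frac1{40}\min\{\nu\omega(1/\nu),\,V/\nu^2\}$, so that $\nu^2\rho\le v/20$. We work in $\R\times\Cx$, with the curve $y_t=(\zeta_t,w_t)$, where
$$\zeta_t=v\Big(t-\frac{t^2}4\Big),\qquad w_t=\rho\,\ee^{(1+i\nu)t}.$$
Note that $v/2\le\dot\zeta\le v$. Define also
$$m_t=(1-i\nu)w_t,\qquad b_t=\frac{(\nu^2-1)|w_t|^2}{\dot\zeta_t}.$$
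Then $\ip{m_t}{w_t}=|w_t|^2$ and $b_t\dot\zeta_t+\ip{m_t}{\dot w_t}=0$. The bound on $\rho$ gives
$$0\le b_t\le\min\{v/20,\ |w_t|/3\},\qquad\dot b_t\le3b_t\le v/4 .$$

Define a function $f$ on $[\zeta_0,\zeta_1]$ by $f(0)=0$ and $f'(\zeta_t)=-\dot\zeta_t-b_t$. Then $f''(\zeta_t)=(v/2-\dot b_t)/\dot\zeta_t\ge1/4$. Extend $f$ to a $C^1$ function on $\R$ with $f''=1/4$ outside this interval. For $s\in[0,1]$, consider the affine function
$$L_s(z,w)=f(\zeta_s)+\big(f'(\zeta_s)+b_s\big)(z-\zeta_s)+\ip{m_s}{w-w_s}.$$
By strong convexity,
\begin{equation}\label{eq:Ls}
L_s(z,w)-f(z)\le b_s(z-\zeta_s)+\ip{m_s}{w-w_s}-\tfrac18(z-\zeta_s)^2 .
\end{equation}

We check that the right-hand side is non-positive on the axis $\{w=0\}$ and on the curve. On the axis, it is at most $2b_s^2-|w_s|^2\le0$. On the curve, let $F(t)=b_s(\zeta_t-\zeta_s)+\ip{m_s}{w_t-w_s}$. Then $F(s)=F'(s)=0$, and since $b_s\ddot\zeta\le0$,
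$$F''\le(1+\nu^2)^{3/2}\ee^2\rho^2\le21\nu^4\rho^2\le v^2/16 .$$
Hence $F(t)\le v^2(t-s)^2/32\le(\zeta_t-\zeta_s)^2/8$, as required.

It follows that the convex function $\Phi(z,w)=\max\{f(z),\,\sup_sL_s(z,w)\}$ equals $f(z)$ on the axis and on the curve. Since $L_t(y_t)=f(\zeta_t)$, the gradient $g_t=(-\dot\zeta_t,m_t)$ of $L_t$ is a subgradient at $y_t$. The resulting perturbation has $u_t=(0,2w_t)$. Thus $|u|\le2\ee\rho$ and $|U_t-U_s|\le4\ee\rho/\nu$, and $U$ has envelope $\omega$ by \eqref{eq:conc}.

The vector $(f'(z),0)$ is a subgradient at every point of the axis, so the axis is invariant under the unperturbed dynamics. The vector $(f'(0),0)$ is also a subgradient at $y_0$, so the unperturbed trajectory $x$ from $y_0$ has initial speed at most $v+b_0\le V$. By non-expansiveness, $x$ stays within distance $\rho$ of the axis, whereas $|w_1|=\ee\rho$. Therefore
\begin{equation}\label{eq:lb3}
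S_3(\omega,1,V)\ge\tfrac1{40}\min\big\{\nu\omega(1/\nu),\ V/\nu^2\big\},\qquad\nu\ge1 .
\end{equation}

\subsection{Completing the Proof of Theorem \ref{th:main}}
Suppose that $V\ge\omega(1)$. Since $\nu\omega(1/\nu)$ is continuous and non-decreasing, the two terms in \eqref{eq:lb3} are equal for some $\nu\ge1$. Taking $N=\lceil\nu\rceil$ gives $\Xi_\omega(1,V)\le3\nu\omega(1/\nu)$. If instead $V<\omega(1)$, then $\Xi_\omega(1,V)\le2\omega(1)\le2\Gamma_\omega(1)$, and \eqref{eq:lb1} applies. In both cases $S_3\ge c\,\Xi_\omega$.

The quantity $S_n$ is non-decreasing in $n$ and in $V$. Combining the last bound with \eqref{eq:lb1} gives the lower bound in part (a), and combining it with \eqref{eq:lb2} gives the one in part (b). Lemma \ref{lem:fpcs} gives the statement about FPCS systems. \qed

\section{\bf Discussion}\label{sec:disc}

Theorem \ref{th:main} and the bound \eqref{eq:stg} are complementary. The bound \eqref{eq:stg} allows arbitrarily fast oscillations and jumps, but concerns one fixed polyhedral system. Theorem \ref{th:main} restricts the oscillations and identifies the best bound that is uniform over systems. It does not imply \eqref{eq:stg}, and Theorem \ref{th:two} does not give a Lipschitz bound in the supremum norm.

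\subsection{Implications}
Consider a network of $n$ queues with a non-negative routing matrix $R$. Let $\mathcal S\subset\R_+^n$ be a compact set of service vectors that is closed under setting a coordinate to zero. Under Max-Weight, with non-negative arrivals $A(k)$, the queues evolve by
$$Q(k+1)=Q(k)+A(k)-(I-R)\min\{\mu(k),Q(k)\},$$
where the minimum is componentwise and $\mu(k)$ maximizes $\ip{Q(k)}{(I-R)\mu}$ over $\mathcal S$. Given a rate vector $\lambda$ and a deterministic $Q(0)\ge0$, let $q$ be the unperturbed trajectory from $Q(0)$ for the potential
$$\Phi(z)=\max_{\mu\in\mathcal S}\ip z{(I-R)\mu}-\ip\lambda z .$$
For finite $\mathcal S$, this is the usual fluid solution \cite{STG2}. Let $\beta=|\lambda|+\max_{\mu\in\mathcal S}\max\{|\mu|,|(I-R)\mu|\}$.

\begin{corollary}\label{cor:mw}
Let $1/2\le\alpha<1$, and suppose that $\Ex\big|\sum_{l=j}^{k-1}(A(l)-\lambda)\big|^2\le\sigma^2(k-j)^{2\alpha}$ for all $j<k$. Then, for every integer $T\ge1$, and with $\theta=\sigma T^\alpha$,
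$$\big(\Ex|Q(T)-q(T)|^2\big)^{1/2}\le C\Big(\beta\sqrt T+\theta\min\Big\{\log(2T),\frac1{2\alpha-1}\Big\}+\theta^{\frac2{3-\alpha}}(\beta T)^{\frac{1-\alpha}{3-\alpha}}\Big).$$
The last term can be omitted if $Q(0)=0$, or if $Q(0)$ minimizes $\Phi$.
\end{corollary}

The proof is in Appendix \ref{app:mw}. The constant is absolute, the network need not be stable, and the rate region need not be a polytope. For independent arrivals, an elementary martingale argument already gives the order $\sqrt T$. The corollary is of interest because it needs no independence, mixing, or stationarity. We do not claim that it is sharp within the class of Max-Weight networks.

\subsection{Generalizations}
Non-expansiveness cannot replace the gradient structure. As noted in \cite{SG}, rotations resonate. Take $\dot x=i\nu x$ on $\Cx$, started at the origin, and $u_t=\frac12\nu\omega(1/\nu)\ee^{i\nu t}$. The perturbation has envelope $\omega$, and the deviation at time $T$ is $\frac12T\nu\omega(1/\nu)$. For $\omega(h)=\sigma h^\alpha$ with $\alpha<1$, this is unbounded as $\nu\to\infty$.

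\subsection{Some Open Problems}
\begin{enumerate}
\item The bounds in Theorem \ref{th:main}(a) differ by a factor of order $n$. Part (b), with $\omega(h)=\sqrt h$, shows that some growth in $n$ is necessary. We do not know its exact rate.
\item The resonance construction uses three dimensions. We have not determined the worst case in the plane.
\item We do not know the best dependence on the number of segments in Theorem \ref{th:seg}.
\end{enumerate}

\appendices

\section{\bf Proof of Lemma \ref{lem:fpcs}}\label{app:fpcs}
Translate so that $x_0=0$, and fix $\eta>0$. The functions $(x,p)$ and $(y,g)$ are bounded and strongly measurable, and take values in the graph of $\partial\Phi$. We can therefore choose finitely many of their values $(z_j,v_j)$, including $(x_0,p_0)$, such that each function is within $\eta$, in $L^1(0,1)$, of a measurable function that takes only these values.

Let $\Pi$ be the orthogonal projection onto the span of $x_1$, $y_1$, and all the $z_j$ and $v_j$. On this span, define
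$$\widehat\Phi(z)=\max_j\big(\Phi(z_j)+\ip{v_j}{z-z_j}\big).$$
Since $\widehat\Phi\le\Phi$, with equality at each $z_j$, we have $v_j\in\partial\widehat\Phi(z_j)$. In particular, the initial speed of this FPCS system at the origin is at most $|p_0|$. The perturbation $\Pi U$ is Lipschitz and has envelope $\omega$.

Let $\widehat y$ be the trajectory from the origin driven by $\Pi U$, with subgradients $\widehat g$. For every $j$ we have $\ip{\widehat g-v_j}{\widehat y-z_j}\ge0$. Hence
$$\frac d{dt}\,\frac12|\widehat y-\Pi y|^2=-\ip{\widehat g-\Pi g}{\widehat y-\Pi y}\le M\min_j\big(|g-v_j|+|y-z_j|\big).$$
Here $M$ does not depend on $\eta$, because the slopes $v_j$ are uniformly bounded. Thus $\widehat y_1\to\Pi y_1=y_1$ as $\eta\to0$. The same argument applies to the unperturbed trajectory. \qed

\section{\bf Proof of Corollary \ref{cor:mw}}\label{app:mw}
We may assume that $\sigma>0$. Let $\Hs$ be the space of square integrable random vectors in $\R^n$, with the Lipschitz convex potential $X\mapsto\Ex\,\Phi(X)$. The deterministic path $q$ is an unperturbed trajectory of this system, with initial speed at most $\beta$.

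Let $y$ and $U$ be the piecewise linear interpolations of $Q(k)$ and of $\sum_{l<k}(A(l)-\lambda)$. As a path in $\Hs$, the perturbation $U$ has envelope $\omega(h)=3\sigma\min\{h,h^\alpha\}$. Let $s_k=\min\{\mu(k),Q(k)\}$ and $g_k=(I-R)s_k-\lambda$. Then $\dot y=\dot U-g_k$ on $(k,k+1)$.

All vertices of the box $[0,\mu(k)]$ belong to $\mathcal S$, so $s_k$ lies in the convex hull of $\mathcal S$. Hence $\Phi(z)\ge\ip{g_k}z$ for all $z$. It follows that $g_k$ is an $\eta_t$-subgradient at $y_t$, with $\eta_t=\Phi(y_t)-\ip{g_k}{y_t}$. Since $R$, $Q(k)$, and $\mu(k)-s_k$ are non-negative,
$$\eta_k=\ip{Q(k)}{(I-R)(\mu(k)-s_k)}\le\sum_iQ_i(k)\big(\mu_i(k)-Q_i(k)\big)^+\le\beta^2/4 .$$
The function $\Phi-\ip{g_k}\cdot$ is $2\beta$-Lipschitz, and $\Ex|y_t-y_k|\le\beta+\sigma$ for $t\in[k,k+1]$. Therefore $\Ex\,\eta_t\le C(\beta+\sigma)^2$. By Lemma \ref{lem:comp}, applied in $\Hs$, the point $y_T=Q(T)$ is within $C(\beta+\sigma)\sqrt T$ of the exact trajectory driven by $U$.

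For the envelope above, $\Theta_\omega(T)\le C\theta\min\{\log(2T),1/(2\alpha-1)\}$, and $\Xi_\omega(T,\beta)$ is at most a constant times \eqref{eq:power} with $V=\beta$. The bound now follows from Theorem \ref{th:main}(b).

If $Q(0)$ is a minimizer, then $q$ is constant. If $Q(0)=0$, positive homogeneity of $\Phi$ shows that $q(a\,\cdot)/a$ is also a trajectory from the origin, for every $a>0$. By uniqueness, $q$ is linear in time. In both cases Theorem \ref{th:seg} applies with a single interval, and the last term is not needed. \qed

\end{document}
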